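# Doubly exponential growth of the random Choleski completion on sparse random graphs

Claude

*Autonomous unpublished manuscript*

SUMMARY

The Monte Carlo method of Atay-Kayis and Massam draws the free entries of a Choleski factor as independent chi and normal variables. It then computes the remaining entries so that the precision matrix $K$ has the zeros prescribed by a graph. We ask how large the completed matrix is. Let the scale matrix be the identity, and take an Erdős–Rényi graph on $p$ vertices with mean degree $c>1$, numbered without regard to its edges. For shape parameter $2<\delta\le(\log p)/100$, we prove that $p^{-1}\log_2\log\operatorname{tr}K$ converges in probability to $\theta-\mathrm{Li}_2(\theta)/c>0$, where $\theta$ is the proportion of vertices in the giant component. With up to $e^{\sqrt p}$ draws, the $G$-Wishart normalising constant is then underestimated by a factor triply exponential in $p$. The limit is zero for $c\le1$, and the draws are well conditioned once $\delta$ exceeds a large multiple of $\log p$. For every graph and numbering, again with identity scale, we determine exactly which moments of a draw are finite. On graphs of bounded degree, a finite mean requires $\delta$ to be exponential in the treewidth, whatever the numbering.

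*Some keywords:* Choleski decomposition; Elimination tree; $G$-Wishart distribution; Matrix completion; Normalising constant; Phase transition; Random graph.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,p\}$, and let $M^+(G)$ be the set of positive definite matrices that vanish at its missing edges. The marginal likelihood of the corresponding Gaussian model under the conjugate $G$-Wishart prior is proportional to a ratio of two integrals of the form

$$I_G(\delta,D)=\int_{M^+(G)}|K|^{(\delta-2)/2}\exp\{-\operatorname{tr}(KD)/2\}\,dK,\qquad\delta>2 .$$

The usual prior choice is $\delta=3$, $D=I$. Atay-Kayis & Massam (2005) wrote $I_G(\delta,D)$ as an expectation over independent chi and normal variables. These are the free entries of a triangular matrix $\psi$, whose other entries are found by a recursion called the completion. In their §4.3 they also proposed to estimate the precision matrix by averaging the matrices $K$ built from $\psi$.

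Those matrices are not $G$-Wishart in general, and Wang & Carvalho (2010) added a rejection step. The law of the uncorrected draw nevertheless governs the estimate of $I_G(\delta,D)$, which is still used as a benchmark (Bhadra et al., 2024). A construction of the same kind has recently been proposed as a prior in its own right (Mastrantonio et al., 2025). It is therefore natural to ask how large such a draw is. For a true $G$-Wishart matrix with $D=I$, the trace is $\chi^2_{p\delta+2|E|}$.

Earlier work has concentrated on the cost of the completion and on numerical evidence of high variance or low acceptance rates (Jones et al., 2005; Dobra et al., 2011; Khare et al., 2018). The closest observation known to us is that of Letac et al. (2017, §5). They found cubic terms in the completion for one small graph, noted that larger graphs give higher degrees, and pointed out that some expectations can then be infinite. We know of no previous result on the typical size of a draw. For triangular matrices with independent normal entries, the inverse grows exponentially with the dimension (Viswanath & Trefethen, 1998). The completion feeds its own output back into a quadratic recursion, and behaves instead like the doubly exponential sequences of Aho & Sloane (1973).

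Our main result, Theorem 2, gives the exact rate for sparse random graphs in their given numbering, with $D=I$ and $\delta\le(\log p)/100$. It states that

$$\operatorname{tr}K=\exp\big(2^{\{\gamma(c)+o(1)\}p}\big),\qquad \gamma(c)=\theta(c)-\frac{\mathrm{Li}_2\{\theta(c)\}}{c},\tag{1}$$

where $c>1$ is the mean degree, $\theta(c)$ is the largest root of $\theta=1-e^{-c\theta}$, and $\mathrm{Li}_2(x)=\sum_{k\ge1}x^k/k^2$. For instance $\gamma(2)\approx0.263$ and $\gamma(3)\approx0.470$. Doubly exponential growth persists if the graph is first split into prime components. The reason for (1) is that almost every level of the elimination tree squares the entries of $\psi$. The difficulty is to start this process, since small entries become smaller when squared and sums can cancel. We start it on stars with about $\log\log p$ leaves, pass it to trees with about $\log p$ vertices, and pass it from these to the giant component.

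After the preliminaries in §2, we treat moments in §3. Section 4 gives bounds valid for any graph, and §5 applies them to random graphs.

## 2 Preliminaries: the completion and its fronts

We take $\delta>2$ throughout, and $D=I$ except in Corollary 1 and Example 2. Write $i\sim j$ for adjacency and $\nu_i$ for the number of neighbours $j>i$ of $i$. A *draw* is an upper triangular matrix $\psi$ whose free entries are independent, with $\psi_{ii}>0$ and

$$\psi_{ii}^2\sim\chi^2_{\delta+\nu_i},\qquad\psi_{ij}\sim N(0,1)\quad(i<j,\ i\sim j),$$

and whose non-free entries are

$$\psi_{ij}=-\frac1{\psi_{ii}}\sum_{k<i}\psi_{ki}\psi_{kj}\qquad(i<j,\ i\not\sim j).\tag{2}$$

Then $K=\psi^T\psi$ lies in $M^+(G)$. Let $R\le\operatorname{tr}K$ be the sum of squares of the non-free entries. Theorem 1 of Atay-Kayis & Massam (2005), and their estimator from $N$ independent draws, read

$$I_G=I_G(\delta,I)=C_\delta\,E(e^{-R/2}),\qquad\hat I_G=\frac{C_\delta}N\sum_{u=1}^Ne^{-R^{(u)}/2},\tag{3}$$

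where $C_\delta$ is an explicit constant.

Let $G_k$ be the subgraph induced by the vertices not exceeding $k$, and let $A_k$ be its component containing $k$. Induction on $i$ in (2) shows that, for $i<j$,

$$\psi_{ij}\ne0\ \Longrightarrow\ j\text{ has a neighbour in }A_i\ \Longrightarrow\ A_i\subset A_j.\tag{4}$$

The sets $A_k$, ordered by inclusion, form the elimination forest (Liu, 1990). Its height $h$ is the largest number of sets in a chain. A set $Q$ is *closed* if $A_k\subset Q$ for every $k\in Q$. Both $V$ and the components of any $G_k$ are closed. By (4), the rows indexed by a closed set are functions of their own free entries.

**Definition 1.** *Vertices $j<l$ are linked if they are joined by a path whose interior vertices all precede $j$. A front is a set of vertices that are pairwise linked and pairwise nonadjacent.*

The linked pairs are the edges of a decomposable graph containing $G$ (Rose et al., 1976).

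**Example 1.** Let $G$ be a star with centre 1, so that $\{2,\ldots,p\}$ is a front. For $j,l>k$, the sum $\sum_{i\le k}\psi_{ij}\psi_{il}$ equals $x_k\psi_{1j}\psi_{1l}$, where $x_1=1$ and

$$x_k=x_{k-1}+x_{k-1}^2\,\psi_{1k}^2/\psi_{kk}^2 .$$

Once $x_k$ is large, each further leaf roughly squares it.

## 3 The moments of a draw

For $r\in V$ and $i<j$, put $d_r(i,j)=0$ if $i\sim j$, and otherwise put

$$d_r(i,j)=1_{\{i=r\}}+\max_{k<i}\{d_r(k,i)+d_r(k,j)\},\tag{5}$$

where an empty maximum is $-\infty$. Splitting a path at its largest interior vertex shows by induction that $d_r(i,j)\ge0$ for linked pairs. Let $d_r$ be the maximum of zero and all the $d_r(i,j)$.

**Theorem 1.** *For any graph, any numbering and any $a>0$, a draw with $D=I$ satisfies $E\{(\operatorname{tr}K)^a\}<\infty$ if and only if $2a\,d_r<\delta+\nu_r$ for every $r$.*

*Proof.* By (2), each off-diagonal entry is a polynomial with nonnegative coefficients in the normal variables and the quantities $-1/\psi_{rr}$. No monomials cancel, so its degree in $1/\psi_{rr}$ is $d_r(i,j)$. Moreover $E(\psi_{rr}^{-u})$ is finite exactly when $u<\delta+\nu_r$. Under the stated condition every monomial therefore has a finite absolute moment of order $2a$, by independence.

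If the condition fails at $r$, choose an entry of degree $d_r$ and condition on all free entries except $\psi_{rr}$. The leading coefficient is almost surely nonzero, so the conditional moment of order $2a$ diverges at $\psi_{rr}=0$. □

**Corollary 1.** *Let $G$ have treewidth $w$, chromatic number $q$ and maximum degree $\Delta$, and put $m=\lceil(w+1)/q\rceil$. Whatever the numbering, a draw with $D=I$ has $E(\operatorname{tr}K)=\infty$ if $\delta+\Delta\le2^{m-1}$. The same holds for the posterior draw of Atay-Kayis & Massam (2005, §4.3), with prior scale $I$ and Lebesgue almost every sample of size $n$, if $\delta+n+\Delta\le2^{m-1}$.*

*Proof.* Any decomposable graph containing $G$ has a clique with at least $w+1$ vertices. Taking its largest colour class gives a front $v_1<\cdots<v_m$. With $r=v_1$, induction in (5) gives $d_r(v_i,v_j)\ge2^{i-1}$ for $j>i$. Hence $2d_r\ge2^{m-1}$, and Theorem 1 applies.

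For the posterior, let $U$ be the matrix of sums of squares and products and let $(I+U)^{-1}=T^TT$ with $T$ upper triangular. Then $K=(\psi T)^T\psi T$, so $\operatorname{tr}\{K(I+U)\}=\sum\psi_{ij}^2$. By equation (31) of Atay-Kayis & Massam (2005), each $\psi_{ij}$ is a Laurent polynomial in the free entries, with coefficients that are analytic functions of the sample. At the zero sample $T=I$. A monomial of degree $d_r$ in $1/\psi_{rr}$ is therefore present for almost every sample, and we conclude as before. □

**Example 2.** The $L\times L$ lattice has $w=L$, $q=2$ and $\Delta\le4$. Take $\delta=3$. On the $6\times6$ lattice, every numbering gives prior draws with infinite mean. On the $30\times30$ lattice with $n\le32\,761$, the average of $N$ uncorrected posterior draws diverges as $N\to\infty$, for every numbering and almost every sample.

## 4 Bounds for an arbitrary graph

### 4.1 Upper bounds

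Infinite moments could be due to rare draws, so we now turn to typical ones. Let $\|\cdot\|$ be the spectral norm. Let $B$ be the strictly upper triangular matrix with entries $|\psi_{ij}|$, and let $Z$ be obtained from $B$ by setting the non-free entries to zero.

**Lemma 1.** *If $\|Z\|\le\min_i\psi_{ii}/4$, then $\|B\|\le2\|Z\|$. Consequently $E(e^{-R/2})\ge e^{-p^3}$ for $p\ge3$.*

*Proof.* Let $B_k$ keep only the first $k$ rows of $B$. By (2),

$$B_k\le Z+B_{k-1}^TB_{k-1}/\min_i\psi_{ii}$$

entry by entry. The norm is monotone on nonnegative matrices, so $\|B_k\|\le2\|Z\|$ by induction.

With probability at least $2^{-p}(6p)^{-p^2/2}$, all $\psi_{ii}\ge1$ and all entries of $Z$ are at most $1/(4p)$. On this event $R\le p\|B\|^2\le p/4$, which gives the second claim. □

We next control cancellation in the partial sums $Y^k_{jl}=\sum_{i\le k}\psi_{ij}\psi_{il}$.

**Definition 2.** *A closed set $Q$ is $\lambda$-regular if the free entries in its rows have modulus in $[e^{-\lambda},e^\lambda]$ and, for all $k<j<l$ with $j\in Q$,*

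$$|Y^k_{jl}|\ge e^{-\lambda}\max\big(|Y^{k-1}_{jl}|,\ |\psi_{kj}\psi_{kl}|\big).\tag{6}$$

By (4), this event depends only on the free entries in the rows of $Q$.

**Lemma 2.** *If $\delta\le p$ and $\lambda\ge1$, a closed set is $\lambda$-regular with probability at least $1-4p^4e^{-\lambda}$.*

*Proof.* Put $\varepsilon=e^{-\lambda}$ and fix $k<j<l$. If one of $\psi_{kj},\psi_{kl}$ is free, let $W$ be that entry. Otherwise let $W=\psi_{kk}^{-2}$. Given the other free entries, $Y^{k-1}_{jl}=y$ is fixed and $\psi_{kj}\psi_{kl}=bW$ with $b$ fixed. Failure of (6) requires $by\ne0$ and forces $\log|W|$ to lie within $2\varepsilon$ of $\log|y/b|$.

By Stirling's inequality, the density of $\log\chi^2_\kappa$ is at most $(\kappa/4\pi)^{1/2}$. Hence that of $\log|W|$ is at most $(2p)^{1/2}$, and (6) fails with probability at most $4\varepsilon(2p)^{1/2}$. Each free entry falls outside its permitted range with probability at most $(1+2p)\varepsilon$. A union bound completes the proof. □

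**Lemma 3.** *If $V$ is $\lambda$-regular and $\lambda\ge\log p$, then $\log\operatorname{tr}K\le3\lambda\,2^h$.*

*Proof.* Put $m_k=e^{2\lambda}\max_j|\psi_{kj}|$. By (2) and (4), $m_k$ is at most the larger of $e^{3\lambda}$ and the maximum of $m_i^2$ over $i\in A_k\setminus\{k\}$. Hence $\log m_k\le3\lambda2^{h-1}$. Finally $\operatorname{tr}K\le\max_km_k^2$. □

### 4.2 Lower bounds

Define the *level* of a pair $j<l$ by

$$\ell(j,l)=\max_{i<j}\log|\psi_{ij}\psi_{il}| .$$

A high level doubles at almost every vertex of a front, whatever the intervening vertices do.

**Lemma 4.** *Let $Q$ be closed and $\lambda$-regular, with $|Q|\le n$.*

*(a) If $j\in Q$, $j<l$ and $j\not\sim l$, then $\log|\psi_{jl}|\ge\ell(j,l)-n\lambda$.*

*(b) If $j\in Q$ and $j<l$ are linked, then $\log|\psi_{jl}|\ge-2n^2\lambda$.*

*(c) Let $v_1<\cdots<v_m$ be a front with $m\ge4$ and $v_1,\ldots,v_{m-2}\in Q$. If $\ell(v_1,v_2)\ge16n^2\lambda$, then*

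$$\ell(v_{m-1},v_m)\ge2^{m-4}\,\ell(v_1,v_2).$$

*Proof.* (a) By (4), the sum $Y^{j-1}_{jl}$ has at most $n-1$ nonzero terms. Apply (6) at the largest term and at each later nonzero term, and then use $\psi_{jj}\le e^\lambda$.

(b) We show by induction that a linking path with $e$ edges gives $\log|\psi_{jl}|\ge-(2e-1)n\lambda$. This is clear if $j\sim l$. Otherwise split the path at its largest interior vertex $i$, which lies in $Q$. The two pieces link $i$ to $j$ and to $l$, and (a) gives the claim. All vertices of the path except $l$ lie in $Q$, so $e\le n$.

(c) Put $\Lambda=2n^2\lambda$ and $\ell_i=\min_{j>i}\ell(v_i,v_j)$. In row $v_1$, apply (a) to column $v_2$ and (b) to the later columns of the front. This gives $\ell_2\ge\ell(v_1,v_2)-2\Lambda$. For $2\le i\le m-2$, part (a) in row $v_i$ gives $\ell_{i+1}\ge2(\ell_i-\Lambda)$. Thus $\ell_i-2\Lambda$ at least doubles at each step, and $\ell_{m-1}\ge2^{m-3}\{\ell(v_1,v_2)-4\Lambda\}$. □

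The first high level comes from a star, which need not be isolated.

**Lemma 5.** *Let $b_1<\cdots<b_{r+2}$ each have $a$ as their only earlier neighbour, and let $\Delta$ be the maximum degree. With probability at least $4^{-r}e^{-16(\delta+\Delta)}$,*

$$\ell(b_{r+1},b_{r+2})\ge2^r\log2+\log|\psi_{ab_{r+1}}\psi_{ab_{r+2}}| .$$

*Proof.* Put $g_i=0$ for $i<a$, $g_a=1$, and $g_i=-\psi_{ii}^{-1}\sum_{k<i}\psi_{ki}g_k$ for $i>a$. By (2), $\psi_{ib_j}=\psi_{ab_j}g_i$ for all $i<b_j$. With $b_0=a$ and $\tau_j=\psi_{ab_j}^2/\psi_{b_jb_j}^2$, it follows that

$$g_{b_j}^2=\tau_j\Big(\sum_{k<b_j}g_k^2\Big)^2\ge\tau_j\,g_{b_{j-1}}^4 .$$

If $\tau_j\ge2^{3-j}$ for $j=1,\ldots,r$, induction gives $g_{b_j}^2\ge2^{2^j+j-1}$, and row $b_r$ yields the stated level.

The $\tau_j$ are independent. By Markov's inequality, $\psi_{b_jb_j}^2\le2(\delta+\Delta)$ with probability at least $1/2$. Also $\operatorname{pr}(\chi^2_1\ge u)\ge e^{-u}/2$. Therefore

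$$\operatorname{pr}(\tau_j\ge2^{3-j})\ge\tfrac14\exp\{-2^{4-j}(\delta+\Delta)\},$$

and we take the product over $j$. □

## 5 Sparse random graphs

### 5.1 The height of the elimination forest

From now on, each pair of vertices is an edge independently with probability $c/p$, where $c$ is fixed. Statements about $G$ are meant to hold with probability tending to one as $p\to\infty$. For fixed $t\in(0,1]$ and $\mu=ct$, we use the following facts. The first three are classical (Erdős & Rényi, 1960; Bollobás, 2001), and the fourth is due to Suen (1992) and Łuczak (1993).

(R1) The largest component of $G_{tp}$ has $\{t\theta(\mu)+o(1)\}p$ vertices, and the others have $o(p)$. If $\mu<1$, all components have $O(\log p)$ vertices.

(R2) If $\mu<1$ and $n=O(\log p)$, the number of components of $G_{tp}$ that are trees with $n$ vertices has expectation $p^{1+o(1)}e^{-n(\mu-1-\log\mu)}$. It is asymptotic to its expectation when that tends to infinity.

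(R3) The maximum degree is $o(\log p)$, and the edges can be oriented so that all outdegrees are bounded by a constant depending on $c$.

(R4) If $\mu>1$, then $G_{tp}$ has a chordless path of length at least a positive multiple of $p$.

**Lemma 6.** *For every $c>0$, $h\le\{\gamma(c)+o(1)\}p$. Moreover $\gamma(c)=\int_0^1\theta(ct)\,dt$.*

*Proof.* The inverse of $\theta$ on $(1,\infty)$ is $u\mapsto-u^{-1}\log(1-u)$, the derivative of $\mathrm{Li}_2$. Integration by parts gives the identity.

Let $k/p\to t$. Given $G_{k-1}$, the probability that $k$ has a neighbour in its largest component tends in probability to $1-e^{-ct\theta(ct)}=\theta(ct)$. By bounded convergence and the law of large numbers for bounded martingale differences, there are $\{\gamma(c)+o(1)\}p$ such vertices. When $k$ has no such neighbour, $|A_k|=o_P(p)$, by (R1) and because the degree of $k$ is bounded in probability. Hence, for any $\varepsilon>0$, at most $\{\gamma(c)+o(1)\}p$ of the $A_k$ have more than $\varepsilon p$ elements. A chain contains at most $\varepsilon p$ of the others. □

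### 5.2 Construction of the fronts

Put $r=\lceil10\log\log p\rceil$. A *starter* consists of

* a closed set $Q$ with $|Q|\le(\log p)^2$;
* vertices $a,b_1,\ldots,b_{r+2}$ of $Q$ as in Lemma 5;
* a front with at least $10\log p+4$ vertices that begins with $b_{r+1},b_{r+2}$ and lies in $Q$ apart from its last two vertices, which we call the *outlet*.

**Proposition 1.** *Let $c>1$ and $\gamma'<\gamma(c)$. There is an integer $s$ such that, with probability tending to one, $G$ contains*

*(a) sets $S_1,\ldots,S_s$ of at least two vertices, each preceding the next, such that every $S_{i-1}\cup S_i$ is a front and $\sum_{i\ge2}(|S_i|-2)\ge\gamma'p$;*

*(b) at least $p^{0.8}$ starters with disjoint closed sets and with outlets in $S_1$.*

*The same holds in some prime component of $G$, with the inherited numbering, with $s=2$ and with a positive constant in place of $\gamma'$.*

*Proof. Step 1: the long fronts.* Fix $t_0\in(1/c,1)$ and $s\ge2$. Put $t_i=t_0+i(1-t_0)/(s+1)$ and $V_i=V\cap(t_ip,t_{i+1}p]$ for $i=0,\ldots,s$. Let $L_i$ be the largest component of $G_{t_ip}$. By (R1), $L_0\subset L_1\subset\cdots\subset L_s$.

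For $i\ge1$, let $S_i$ consist of the vertices of $V_i$ that have a neighbour in $L_{i-1}$ and no earlier neighbour in $V_{i-1}\cup V_i$. The vertices of $S_{i-1}\cup S_i$ are nonadjacent and are linked through $L_{i-1}$. Given $G_{t_ip}$, the vertices of $V_i$ belong to $S_i$ independently, each with probability at least $\theta(ct_{i-1})e^{-2c/(s+1)}-o(1)$. By the integral formula for $\gamma(c)$, (a) holds if $t_0$ is close to $1/c$ and $s$ is large.

*Step 2: a chordless cycle.* Take $t'\in(1/c,t_0)$ and the path in $G_{t'p}$ given by (R4). Each vertex in $(t'p,t_0p]$ has, independently and with probability bounded below, exactly two neighbours on this path, one in each outer third. Thus $G_{t_0p}$ has a chordless cycle $H$ of linear length, and $H\subset L_0$.

Step 3 will define a set $M$ of $o(p)$ vertices below $p/c$, determined by $G_{p/c}$. For $i=1,2$, let $S_i^*$ consist of the vertices of $S_i$ with two nonadjacent neighbours in $H\setminus M$. Then $|S_i^*|\ge\kappa p$ for some $\kappa>0$ that depends only on $c$, $t_0$ and $s$. The set $S_1^*$ is determined without looking at the edges between $V_1$ and $M$. Hence, given $G_{t_1p}$ and $S_1^*$, the vertices of $M$ have neighbours in $S_1^*$ independently, each with probability at least $\beta=1-e^{-c\kappa}$. We call such a neighbour an *anchor*.

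*Step 3: the small trees.* Put $\alpha=80/\beta$, and choose $\varepsilon\in(0,1/6)$ with $9\alpha\varepsilon<1/20$. Let $J_0$ be the first $(1-3\varepsilon)p/c$ vertices, and let $J_1$ and $J_2$ be the next two groups of $\varepsilon p/c$ vertices. Put $n=\lceil\alpha\varepsilon^{-1}\log p\rceil$. For $\mu=1-3\varepsilon$ we have $\mu-1-\log\mu\le9\varepsilon^2$. By (R2) we can therefore select $\lceil p^{0.9}\rceil$ tree components with $n$ vertices in the graph on $J_0$. Let $M_0$ be their union, and mark one vertex $a$ in each.

Let $J_i'$ consist of the vertices of $J_i$ with no earlier neighbour outside $M_0$. Each vertex qualifies independently with probability at least $e^{-1}-o(1)$, so $|J_i'|\ge\varepsilon p/(3c)$. Now reveal the edges between $M_0$ and $J_1'\cup J_2'$. Independently for each tree, the marked vertex has at least $r+2$ neighbours in $J_1'$ with probability $p^{-o(1)}$, and the tree sends at least $(\alpha/4)\log p$ edges to $J_2'$ with probability $1-o(1)$. Thus $p^{0.9-o(1)}$ trees have both properties.

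Discard a tree if one of its neighbours in $J_1'\cup J_2'$ has a second neighbour in $M_0$. The expected number discarded is $O(|M_0|^2/p)=p^{0.8+o(1)}$, so $p^{0.9-o(1)}$ trees remain. Enlarge each of them by $r+2$ neighbours $b_1<\cdots<b_{r+2}$ of $a$ in $J_1'$ and by $\lceil(\alpha/4)\log p\rceil$ of its neighbours in $J_2'$. Each enlarged tree is an induced tree, and $a$ is the only earlier neighbour of each $b_j$. Let $M$ be the union of the enlarged trees.

*Step 4: the starters.* By Step 2, the following occurs independently for each enlarged tree with probability $p^{-o(1)}$: every $b_j$ has an anchor, and so do at least $10\log p$ of its vertices in $J_2'$. The expected number of enlarged trees in which some vertex of $S_1^*$ has two neighbours is $O\{p^{-0.1}(\log p)^2\}$, so we may assume there are none. Adding one anchor for each of the anchored vertices just listed therefore gives an induced tree $\mathcal T$.

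Let $w,w'$ be the anchors of $b_1,b_2$. The vertices $b_{r+1},b_{r+2}$, the anchored vertices in $J_2'$, and $w,w'$ form a front. Indeed they are nonadjacent, and the paths joining them in $\mathcal T$ have their interiors in $J_0\cup\{b_1,b_2\}$. Take for $Q$ the component of $a$ in the graph on $J_0\cup J_1\cup J_2$. By (R1) it has $O(\log p)$ vertices, so at least $p^{0.8}$ of the sets $Q$ are distinct, hence disjoint. This proves (b).

*Step 5: the prime component.* A chordless cycle has no complete separator, so $H$ lies in a prime component $P$. The neighbours in $P$ of any component of the graph on $V\setminus P$ form a complete set (Leimer, 1993). Hence a chordless path with both ends in $P$ lies entirely in $P$. It follows first that $S_1^*\cup S_2^*\subset P$, and then that all paths between anchors in each $\mathcal T$ lie in $P$. These paths contain $a$, the $b_j$, the front of Step 4 and its linking paths. The starters therefore survive in $P$, with $Q$ replaced by $Q\cap P$. Finally, $S_1^*\cup S_2^*$ is a front of $P$, linked through $H$, and $|S_2^*|\ge\kappa p$. □

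### 5.3 The main result

**Theorem 2.** *Let $G$ be the random graph with fixed mean degree $c>1$, in its given numbering. Let $D=I$, $2<\delta\le(\log p)/100$ and $1\le N\le e^{\sqrt p}$, and let $K^{(1)},\ldots,K^{(N)}$ be independent draws given $G$. Then, in probability as $p\to\infty$,*

$$\max_{u\le N}\Big|\frac1p\log_2\log\operatorname{tr}K^{(u)}-\gamma(c)\Big|\to0,\qquad\frac1p\log_2\log\log\frac{I_G}{\hat I_G}\to\gamma(c).\tag{7}$$

*Moreover, there is a constant $\gamma_0>0$, depending only on $c$, such that with probability tending to one the following holds for some prime component $P$ of $G$. When the method is applied to $P$ with the inherited numbering, $\log\log(I_P/\hat I_P)$ and all the $\log\operatorname{tr}K^{(u)}$ exceed $2^{\gamma_0p}$.*

*Proof.* Fix $0<\gamma'<\gamma(c)$ and a graph satisfying (R3) and the conclusions of Lemma 6 and Proposition 1. Consider a single draw, with $p$ large.

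Say that a starter *succeeds* if its set $Q$ is $(6\log p)$-regular and the inequality of Lemma 5 holds. By Lemmas 2 and 5, this has probability at least

$$4^{-r}e^{-16(\delta+\Delta)}-4p^{-2}\ge p^{-0.2}.$$

Success depends only on the rows of $Q$, so the starters succeed independently. The probability that none succeeds is at most $\exp(-p^{0.6})$.

For a successful starter, $2^r\ge(\log p)^{6.9}$ gives $\ell(b_{r+1},b_{r+2})\ge(\log p)^6$. This exceeds the threshold $96(\log p)^5$ of Lemma 4(c). The outlet $w<w'$ therefore has level at least $2^{10\log p}\ge p^6$.

By Lemma 2, $V$ is $p$-regular except with probability $4p^4e^{-p}$. We may then apply Lemma 4(c) with $Q=V$, for which the threshold is $16p^3$. Apply it to the front $\{w,w'\}\cup S_2$, and then, for $i=3,\ldots,s$, to the front made of the last two vertices of $S_{i-1}$ and all of $S_i$. The $i$th front multiplies the level by at least $2^{|S_i|-2}$. The last two vertices of $S_s$ thus have level at least $2^{\gamma'p}p^6$. By Lemma 4(a) and Lemma 3,

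$$2^{\gamma'p}\le\log R\le\log\operatorname{tr}K\le3p\,2^h.\tag{8}$$

The probability that (8) fails for one of the $N$ draws is at most

$$e^{\sqrt p}\{\exp(-p^{0.6})+4p^4e^{-p}\}\to0 .$$

Since $\gamma'$ is arbitrary, Lemma 6 gives the first limit in (7). By (3) and Lemma 1,

$$\tfrac12\min_uR^{(u)}-p^3\le\log(I_G/\hat I_G)\le\tfrac12\max_uR^{(u)},$$

which gives the second. The lower bounds used only Proposition 1 and the bound on $\Delta$, so they also apply to the prime component of that proposition. □

Neither the condition on $c$ nor the order of the bound on $\delta$ can be improved.

**Theorem 3.** *Let $G$ be the random graph with fixed mean degree $c$, and let $D=I$.*

*(a) If $c\le1$ and $\delta\le p$, a draw in the given numbering satisfies $p^{-1}\log_2\log\operatorname{tr}K\to0$ in probability.*

*(b) For every $c$ there is a constant $A$ such that, if $\delta\ge A\log p$, all eigenvalues of $K/\delta$ lie in $[1/4,4]$ with probability tending to one. Here the numbering may be any function of $G$.*

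*Proof.* Part (a) follows from Lemmas 2, 3 and 6, since $\gamma(c)=0$.

For (b), orient the edges as in (R3), with outdegrees at most $k_0$. Then $Z+Z^T=F+F^T$, where $F$ is nonnegative and has at most $k_0$ nonzero entries in each row. By the Cauchy–Schwarz inequality, $\|F\|^2\le k_0\max_j\sum_iF_{ij}^2$. Each of these sums is chi-squared with at most $\log p$ degrees of freedom, and so exceeds $10\log p$ with probability at most $p^{-2}$. For large $A$ we obtain $\|Z\|\le2\|F\|\le0.1\,\delta^{1/2}$.

By Chernoff's bound, for large $A$ all the $\psi_{ii}/\delta^{1/2}$ lie in $[0.9,1.1]$ with probability tending to one. Lemma 1 then gives $\|B\|\le0.2\,\delta^{1/2}$, so the singular values of $\psi/\delta^{1/2}$ lie in $[0.7,1.3]$. □

## 6 Consequences for high-dimensional data analysis

Theorem 2 covers the usual prior constant $I_G(3,I)$, which is the denominator of the marginal likelihood. The estimator (3) is unbiased and its weights are bounded by one. On a large supercritical random graph, however, its expectation comes from draws that $e^{\sqrt p}$ attempts do not find. Ten squarings already take the number 2 beyond the range of double precision, and the theorem shows that overflow in the completion would occur even without rounding error. None of this affects the validity of samplers that correct the draw by rejection or by a Metropolis step.

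Some questions remain open. Theorem 2 is asymptotic, and we have not located the threshold for $\delta/\log p$ between $1/100$ and $A$. Theorem 3(b) bounds the size of a draw, but does not say that (3) is efficient. For nondiagonal $D$, and for numberings chosen to reduce fill-in when $\delta$ is small, we have determined neither the typical size nor the error of (3). Such numberings cannot restore the mean: for $c>1$ the treewidth is linear in $p$ (Lee et al., 2012), so by (R3) and Corollary 1 a finite mean with $D=I$ needs $\delta$ exponential in $p$.

## 7 References

Aho, A. V. & Sloane, N. J. A. (1973). Some doubly exponential sequences. *Fibonacci Quart.* **11**, 429–37.

Atay-Kayis, A. & Massam, H. (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. *Biometrika* **92**, 317–35.

Bhadra, A., Sagar, K., Rowe, D., Banerjee, S. & Datta, J. (2024). Evidence estimation in Gaussian graphical models using a telescoping block decomposition of the precision matrix. arXiv:2205.01016.

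Bollobás, B. (2001). *Random Graphs*, 2nd ed. Cambridge University Press.

Dobra, A., Lenkoski, A. & Rodriguez, A. (2011). Bayesian inference for general Gaussian graphical models with application to multivariate lattice data. *J. Am. Statist. Assoc.* **106**, 1418–33.

Enriquez, N., Faraud, G. & Ménard, L. (2020). Limiting shape of the depth first search tree in an Erdős–Rényi graph. *Random Struct. Algor.* **56**, 501–16. (The constant $\gamma(c)$ of (1) appears there as the limiting relative height of the depth-first search tree.)

Erdős, P. & Rényi, A. (1960). On the evolution of random graphs. *Publ. Math. Inst. Hung. Acad. Sci.* **5**, 17–61.

Jones, B., Carvalho, C., Dobra, A., Hans, C., Carter, C. & West, M. (2005). Experiments in stochastic computation for high-dimensional graphical models. *Statist. Sci.* **20**, 388–400.

Khare, K., Rajaratnam, B. & Saha, A. (2018). Bayesian inference for Gaussian graphical models beyond decomposable graphs. *J. R. Statist. Soc.* B **80**, 727–47.

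Lee, C., Lee, J. & Oum, S. (2012). Rank-width of random graphs. *J. Graph Theory* **70**, 339–47.

Leimer, H.-G. (1993). Optimal decomposition by clique separators. *Discrete Math.* **113**, 99–123.

Letac, G., Massam, H. & Mohammadi, R. (2017). An approximation to the ratio of prior normalizing constants for the G-Wishart. Early version of arXiv:1706.04416.

Liu, J. W. H. (1990). The role of elimination trees in sparse factorization. *SIAM J. Matrix Anal. Applic.* **11**, 134–72.

Łuczak, T. (1993). The size of the largest hole in a random graph. *Discrete Math.* **112**, 151–63.

Mastrantonio, G., Alaimo Di Loro, P. & Mingione, M. (2025). A new hierarchical distribution on arbitrary sparse precision matrices. Preprint.

Rose, D. J., Tarjan, R. E. & Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comp.* **5**, 266–83.

Suen, W. C. S. (1992). On large induced trees and long induced paths in sparse random graphs. *J. Combin. Theory* B **56**, 250–62.

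Viswanath, D. & Trefethen, L. N. (1998). Condition numbers of random triangular matrices. *SIAM J. Matrix Anal. Applic.* **19**, 564–81.

Wang, H. & Carvalho, C. M. (2010). Simulation of hyper-inverse Wishart distributions for non-decomposable graphs. *Electron. J. Statist.* **4**, 1470–5.
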